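# Sharp Second-Order Error Bounds for Markov State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns through a state abstraction usually treats the abstract process as an MDP. Allen et al. (2021) justified this when an inverse model condition and a density ratio condition hold exactly, for every memoryless abstract policy and at every timestep. Learned abstractions meet these conditions only approximately, and only under the policy that collected the data. We show that this is enough, and that the resulting error is of *second order*. Suppose the conditions are violated by $\beta$ nats per step under one behavior policy, and bisimulation of the transitions is violated by $\alpha$ nats. Then a single abstract MDP predicts $H$-step trajectories to total variation $O(CH^{3/2}\sqrt{\alpha\beta}+CH^2\beta)$. This holds for every history-dependent abstract policy whose abstract state-action pairs are covered with ratio $C$. Together with a first-order bound, this rate is optimal up to an absolute constant, unless $C\alpha$ is exponentially small in $H$. For the inverse and contrastive training objective, we bound the error by a multiple of the excess loss rather than its square root, which gives a $1/N$ rate from $N$ samples per step. Finally, in a Block MDP with $n$ latent states, one policy and $\binom{n+1}{2}$ timesteps decide whether an abstraction is exactly Markov, and this number is optimal to leading order.

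## 1 Introduction

Reinforcement learning from rich observations depends on compressing them into abstract states. Compression can destroy the Markov property, because the abstract history may reveal something about the current observation that the current abstract state does not.

Allen et al. (2021, Theorem 1) gave two one-step conditions that rule this out, and built a training objective from them. Their theorem does not apply to the output of that training. It requires exact equalities, and it requires them under policies for which no data was collected.

Standard perturbation arguments give errors proportional to the square root of the violation, when the violation is measured in nats. We show that much more is true. For history to affect the abstract future, it must first be written into the discarded part of the observation, and later be read back out. Each operation has its own one-step defect, and the error is governed by their product.

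We prove this for whole trajectories and for policies with unbounded memory. The bounds need no mixing assumption and no coverage of ground states, and they do not depend on the number of states. We give matching lower bounds that apply to every MDP on the abstract states. When the violation is zero, we recover the theorem of Allen et al. from a strictly weaker hypothesis, which is also necessary.

## 2 Background

Let $M$ be an MDP with countable state space $X$, finite action set $A$, transition kernel $T$, and a fixed initial distribution. It is a *Block MDP* with $n$ latent states (Du et al., 2019) if each ground state, including the first, is drawn from a sensor distribution $\sigma(\cdot|s)$ at the current state $s$ of an $n$-state MDP, and these distributions have disjoint supports. We assume this structure only where stated.

For finite nonnegative measures, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Markov kernels do not increase $h$, and $h^2$ is jointly convex and homogeneous. For probability distributions, with $\rho(p,q)=\sum\sqrt{pq}$,

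$$\mathrm{TV}^2\le 1-\rho^2\le h^2\le \mathrm{KL}.\tag{1}$$

Logarithms are natural, and we condition only on events of positive probability.

### 2.1 State Abstraction

An abstraction is a map $\phi:X\to Z$. Write $Z_t=\phi(X_t)$, and let $Y_t=(Z_0,A_0,\dots,A_{t-1},Z_t)$ be the abstract history. An *abstract policy* $\pi(a|y)$ may depend on this whole history. The class $\Pi_\phi$ consists of the memoryless abstract policies. The *belief* $B_t(x|y)=P^\pi(X_t=x\mid Y_t=y)$ is the same for every abstract policy that can produce $y$.

**Definition 1 (Allen et al., 2021).** The abstraction $\phi$ is *Markov* if, under every $\pi\in\Pi_\phi$ and for all $1\le k\le t$, the state $X_t$ is independent of $(Z_{t-i},A_{t-i})_{i=1}^k$ given $Z_t$.

Their theorem states that $\phi$ is Markov if the following two conditions hold for all $t$ and all $\pi\in\Pi_\phi$. We express them using mutual information.

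1. **Inverse Model:** $I(A_t;X_t,X_{t+1}\mid Z_t,Z_{t+1})=0$.
2. **Density Ratio:** $I(Z_t;X_{t+1}\mid Z_{t+1})=0$.

## 3 Related Work

### 3.1 Markov Abstractions and Lumpability

Hao et al. (2024) extend the abstraction of Allen et al. to non-Markov behavior policies and alternate it with bisimulation. Ni et al. (2024) relate Markovian abstractions to self-predictive ones. Those results concern exact conditions.

For uncontrolled chains, the exact criterion we use is the classical intertwining condition (Kemeny and Snell, 1960; Rogers and Pitman, 1981). Its necessity in the controlled setting is implicit in Appendix D.2 of Allen et al. Michel and Siegle (2024, Theorem 4) bound the error of a reduced chain by the sum of its intertwining residuals. Our first-order estimates are controlled analogues of their bound.

### 3.2 Bisimulation and Model Error

Geiger et al. (2015) control the divergence rate of a lumped chain by the quantity we call the forward defect. Gelada et al. (2019) and Subramanian et al. (2022) bound value errors linearly in a distance between next-state distributions. Misra et al. (2020) and Agarwal et al. (2020) give finite-sample guarantees for contrastive and likelihood-based representation learning. In terms of a divergence, these arguments give square-root bounds on total variation.

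### 3.3 Doubly Robust Evaluation

Errors of product form are familiar in off-policy evaluation (Tang et al., 2020; Uehara et al., 2020). The closest result is that of Miyaguchi (2021), who finds such a form for misspecified linear models, including tile coding. Our telescoping identity (6) uses the same kind of cancellation.

In that literature, the factors are approximation errors tied to a particular target policy and reward, and one of them involves a ground-state density ratio. Our factors are one-step, reward-free quantities measured under the behavior policy.

### 3.4 Coverage

Coverage in an aggregated model can be exponentially worse than coverage in the true MDP (Jia et al., 2024). We assume only that the *true* abstract occupancies are covered, and use stopping and clipping to control the model and the ground states. Recursive clipping of occupancies appears in Huang et al. (2023).

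## 4 Approximately Markov State Abstractions

Fix one stationary behavior policy $\mu(a|z)>0$ and a horizon $H$. Its one-step statistics define

$$b_t(x|z)=P^\mu(X_t=x\mid Z_t=z),\qquad \bar T_t(z'|z,a)=P^\mu(Z_{t+1}=z'\mid Z_t=z,A_t=a).$$

Let $\bar M$ be the MDP on $Z$ with transitions $\bar T_t$ and the true law of $Z_0$. Write $\bar P^\pi$ for its trajectory law under $\pi$. We study two errors:

$$\mathrm{Bel}(\pi)=\max_{t\le H}\mathbb E^\pi\,\mathrm{TV}\big(B_t(\cdot|Y_t),b_t(\cdot|Z_t)\big),\qquad \mathrm{Err}(\pi)=\mathrm{TV}\big(P^\pi(Y_H\in\cdot),\bar P^\pi(Y_H\in\cdot)\big).$$

The first measures the failure of Definition 1. The second measures the cost of treating the abstract process as an MDP.

**Definition 2 (Coverage).** An abstract policy $\pi$ is *$C$-covered* if $P^\pi(Z_t=z,A_t=a)\le C\,P^\mu(Z_t=z,A_t=a)$ for all $z$, $a$ and $t<H$.

**Definition 3 (Defects).** Put $m_t(x'|z,a)=\bar T_t(z'|z,a)\,b_{t+1}(x'|z')$, where $z'=\phi(x')$. The *backward*, *forward* and *kinematic* defects, all computed under $\mu$, are

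$$\beta_t=I(Z_t,A_t;X_{t+1}\mid Z_{t+1}),\qquad \alpha_t=I(X_t;Z_{t+1}\mid Z_t,A_t),$$

$$\kappa_t=\mathbb E^\mu\,h^2\big(T(\cdot|X_t,A_t),\,m_t(\cdot|Z_t,A_t)\big).$$

By the chain rule, $\beta_t$ is at most the total violation of the two conditions of Section 2.1:

$$\beta_t\le I(Z_t;X_{t+1}\mid Z_{t+1})+I(A_t;X_t,X_{t+1}\mid Z_t,Z_{t+1}).\tag{2}$$

The defect $\alpha_t$ measures the failure of the transition condition for bisimulation. The defect $\kappa_t$ is the one controlled by training (Section 5).

### 4.1 Error Bounds from a Single Policy

**Theorem 1.** *Let*

$$D=\sum_{t<H}\sqrt{C\beta_t},\qquad F=C\sum_{t<H}\alpha_t .$$

*Every $C$-covered abstract policy $\pi$ satisfies*

$$\mathrm{Bel}(\pi)\le D,\qquad \mathrm{Err}(\pi)\le\min\big\{3D,\ 12D\sqrt F+27D^2\big\}.$$

An argument using only the backward defect gives $\mathrm{Err}=O(D)$. An argument using only the forward defect gives $O(\sqrt F)$, provided ground states are covered too. The term $D\sqrt F$ is the product of these two bounds.

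The gain carries over to rewards that depend on the ground state. Given expected rewards $r(x,a)\in[0,1]$, equip $\bar M$ with rewards $\bar r_t(z,a)=\sum_xb_t(x|z)r(x,a)$. Let $\tau_t^2=\mathbb E^\mu[(r(X_t,A_t)-\bar r_t(Z_t,A_t))^2]$.

**Corollary 1.1.** *For every $C$-covered abstract policy, the expected $H$-step returns in $M$ and $\bar M$ differ by at most*

$$H\,\mathrm{Err}(\pi)+HD^2+2D\sqrt C\sum_{t<H}\tau_t .$$

Control of the kinematic defect gives a better dependence on the horizon.

**Theorem 2.** *Every $C$-covered abstract policy satisfies $\mathrm{Err}(\pi)\le 46\,C\sum_{t<H}\kappa_t$.*

Since $\kappa_t$ is a squared distance, this bound is, up to a constant, the square of the usual Hellinger simulation bound. All proofs appear in Appendix A.

### 4.2 A Necessary and Sufficient Condition

**Theorem 3.** *The following are equivalent:*

1. *$\phi$ is Markov.*
2. *$\beta_t=0$ for every $t$.*
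3. *$B_t(\cdot|Y_t)=b_t(\cdot|Z_t)$ almost surely, for every $t$ and every abstract policy.*

*In a Block MDP with $n$ latent states, it suffices to check condition 2 for $t<\binom{n+1}2$. For every $n\ge4$, there is an $n$-state MDP with a non-Markov abstraction that satisfies both conditions of Section 2.1 for all $t<\binom n2-1$.*

The equivalence is the controlled form of the intertwining criterion. The bounds on the number of timesteps are the new part. By (2), Theorem 3 contains the theorem of Allen et al.

The hypothesis $\beta_t=0$ is strictly weaker than theirs. Take a uniformly random bit as the ground state, actions that keep or flip it, and a constant $\phi$. Then $\beta_t=0$, but the Inverse Model condition fails.

### 4.3 Counterexamples to Better Bounds

For two abstract policies $\pi^0,\pi^1$, let $\mathrm{Err}^*$ be the infimum of $\max_i\mathrm{Err}(\pi^i)$ when $\bar M$ is replaced by an arbitrary time-dependent MDP on $Z$.

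**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $H,C\ge16$ and $\alpha,\beta,\kappa>0$, and put $D=H\sqrt{C\beta}$ and $F=HC\alpha$. Each case below is realized by a finite two-action MDP, an abstraction, a behavior policy, and two $C$-covered abstract policies. The defect bounds hold for all $t<H$.*

*(a) The Inverse Model condition holds exactly, $\alpha_t\le\alpha$, $\beta_t\le\beta$, and*

$$\mathrm{Bel}(\pi^1)\ge c\min\{1,D\},\qquad \mathrm{Err}^*\ge c\min\{1,D\}\min\{1,\sqrt F\}.$$

*(b) Provided $C\alpha\ge2^{4-H/8}$: the Inverse Model condition holds exactly, $\alpha_t\le\alpha$, $\beta_t\le\beta$, and $\mathrm{Err}^*\ge c\min\{1,D^2\}$.*

*(c) $\kappa_t\le\kappa$ and $\mathrm{Err}^*\ge c\min\{1,CH\kappa\}$.*

Thus the belief bound and Theorem 2 are optimal up to constants. Whenever $C\alpha\ge2^{4-H/8}$, the worst-case trajectory error is

$$\Theta\Big(\min\big\{1,\ H\sqrt{C\beta},\ CH^{3/2}\sqrt{\alpha\beta}+CH^2\beta\big\}\Big).$$

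## 5 Training an Approximately Markov Abstraction

Let $\mu$ choose actions uniformly, so that it is an abstract policy for every encoder. A training example for time $t$ is generated by a fair coin.

- On heads, it is a real transition $(X_t,X_{t+1})$, labeled with its action.
- On tails, it is a pair drawn independently from the laws of $X_t$ and $X_{t+1}$, labeled "fake".

A model $\theta$ consists of an encoder $\phi$, inverse models $f_t(a|z,z')$, and discriminators $g_t(z,z')$. It gives probability $g_tf_t(a|\cdot)$ to the label $a$, and $1-g_t$ to "fake". Its expected log loss is $\mathcal L_{Ratio}+\frac12\mathcal L_{Inv}$. This is the objective of Allen et al., taken per timestep and without the optional smoothness term. Let $\mathcal E_t$ be its excess over the loss of the Bayes predictor that sees the ground states.

**Theorem 5.** *Suppose all models under consideration have $g_t\le1-1/\Lambda$.*

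*(a) For any model, every $C$-covered abstract policy over its encoder satisfies*

$$\mathrm{Err}(\pi)\le368\,C\Lambda\sum_{t<H}\mathcal E_t .$$

*(b) Let $\Theta$ be a finite class containing a model that equals the Bayes predictor at every $t<H$. Draw $N$ examples for each $t<H$, all independently, and minimize the total empirical loss over $\Theta$. With probability at least $1-\delta$, for every $C$, every $C$-covered abstract policy over the learned encoder satisfies*

$$\mathrm{Err}(\pi)\le \frac{736\,C\Lambda\log(|\Theta|/\delta)}{N}.$$

In a Block MDP, the Bayes discriminator has $1/(1-g_t)=1+P^\mu(s'|s)/P^\mu(s')$. The required $\Lambda$ therefore depends only on the latent chain.

Part (b) bounds the error caused by the learned representation. Estimating $\bar T_t$ for that representation is a separate tabular problem, which on fresh data does not involve $\Theta$.

## 6 Conclusion

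Approximate one-step conditions, checked under one policy, make an abstract MDP accurate for every covered abstract policy. The belief error is of first order, while the error in the abstract dynamics is of second order. We determined both up to constants, apart from the trajectory error when $C\alpha$ is exponentially small in the horizon. These guarantees concern policies that act through the abstraction. They do not bound the advantage of a policy that sees the ground state.

## Appendix A: Proofs

Throughout, a pair $(y,x)$ consists of a history ending in $z$ and a ground state with $\phi(x)=z$. Its successors are the pairs $(y',x')$ with $y'=(y,a,z')$ and $z'=\phi(x')$. For a measure $W$ on pairs, write $W(y)=\sum_xW(y,x)$.

For the policy under consideration, let $P_t$ be the true law of $(Y_t,X_t)$. Let $K_t$ be its one-step kernel, which has entries $\pi(a|y)T(x'|x,a)$. Define

$$Q_t(y,x)=\bar P^\pi(y)\,b_t(x|z),\qquad q_t(x'|z,a)=\sum_xb_t(x|z)T(x'|x,a).$$

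Then $Q_0=P_0$. Let $T_\phi(\cdot|x,a)$ be the image of $T(\cdot|x,a)$ under $\phi$. Both $q_t$ and $m_t$ have image $\bar T_t$ under $\phi$.

Under $\mu$, the action $A_t$ is independent of $X_t$ given $Z_t$. Hence

$$\beta_t=\mathbb E^\mu\,\mathrm{KL}(q_t\|m_t),\qquad \alpha_t=\mathbb E^\mu\,\mathrm{KL}(T_\phi\|\bar T_t).\tag{3}$$

Because $\mu$ has full support, every state reachable at time $t$ in $M$ or $\bar M$ is reachable at that time under $\mu$. All these quantities are therefore defined wherever they are used.

### A.1 Main Theorem

We use three lemmas. The first bounds the belief error. The second transfers coverage from $M$ to $\bar M$. The third shows that the abstract future depends only weakly on the current ground state.

**Lemma A.1.** *For any abstract policy, let $d_t^2=\mathbb E^\pi[1-\rho(B_t(\cdot|Y_t),b_t(\cdot|Z_t))^2]$. Then $d_0=0$ and*

$$d_{t+1}\le d_t+\sqrt{\mathbb E^\pi\, h^2\big(q_t(\cdot|Z_t,A_t),m_t(\cdot|Z_t,A_t)\big)} .$$

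**Proof.** Let $\mathcal V_t\subseteq\ell^2$ be the closed subspace of functions of the form $g(y)\sqrt{b_t(x|z)}$. The orthogonal projection of $\sqrt{P_t}$ onto $\mathcal V_t$ has

$$g(y)=\sqrt{P_t(y)}\ \rho\big(B_t(\cdot|y),b_t(\cdot|z)\big).$$

So $d_t$ is the distance from $\sqrt{P_t}$ to $\mathcal V_t$, and $d_0=0$. Put $\tilde P_t(y,x)=g(y)^2b_t(x|z)$. Then $h(P_t,\tilde P_t)=d_t$ and $\tilde P_t(y)\le P_t(y)$.

Define $S(y',x')=\tilde P_t(y)\pi(a|y)m_t(x'|z,a)$, so that $\sqrt S\in\mathcal V_{t+1}$. The measure $\tilde P_tK_t$ is given by the same formula with $q_t$ in place of $m_t$. Therefore

$$d_{t+1}\le h(P_tK_t,\tilde P_tK_t)+h(\tilde P_tK_t,S)\le d_t+\sqrt{\mathbb E^\pi h^2(q_t,m_t)}.\qquad\square$$

For the next lemma, add to both $M$ and $\bar M$ a halting action $\dagger$. It leads to an absorbing state that forms its own abstract state. At $a=\dagger$, the distributions $T$, $q_t$ and $m_t$ coincide.

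**Lemma A.2.** *For every $C$-covered $\pi$, there is an abstract policy $\tilde\pi$, which may halt, with $\mathrm{Err}(\pi)\le2\,\mathrm{Err}(\tilde\pi)$ and the following property. With $Q_t$ defined from $\tilde\pi$, every $t<H$ and every $\ell\ge0$ with $\ell(\cdot,\dagger)=0$ satisfy*

$$\sum_{y,x,a}Q_t(y,x)\,\tilde\pi(a|y)\,\ell(x,a)\le 2C\,\mathbb E^\mu\ell(X_t,A_t).\tag{4}$$

**Proof.** Call a history $y$ at a time $t<H$ *bad* if $\bar P^\pi(y)>2P^\pi(y)$. Let $\tilde\pi$ follow $\pi$ until the first bad history, and play $\dagger$ from then on.

Every history at which $\tilde\pi$ plays an action in $A$ has $\bar P^{\tilde\pi}(y)=\bar P^\pi(y)\le2P^\pi(y)$. Hence, for $a\in A$,

$$\bar P^{\tilde\pi}(Z_t=z,A_t=a)\le2C\,P^\mu(Z_t=z,A_t=a).$$

Multiplying by $b_t(x|z)\ell(x,a)$ and summing gives (4).

Now write $\mathrm{Err}(\pi)=\sum_y(\bar P^\pi(y)-P^\pi(y))_+$, summing over histories at time $H$. Histories with no bad prefix contribute equally to $\mathrm{Err}(\pi)$ and $\mathrm{Err}(\tilde\pi)$. Those whose first bad prefix is $y$ contribute at most

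$$\bar P^\pi(y)\le2\big(\bar P^\pi(y)-P^\pi(y)\big)$$

to $\mathrm{Err}(\pi)$. The right side is twice the contribution of the halted continuation of $y$ to $\mathrm{Err}(\tilde\pi)$. $\square$

When bounding $\mathrm{Err}$, we work with $\tilde\pi$, call it $\pi$, and double the result at the end. By (1), (3) and (4),

$$e_t:=h(Q_tK_t,Q_{t+1})\le\sqrt{2C\beta_t},\qquad e:=\sum_{t<H}e_t\le\sqrt2\,D.\tag{5}$$

Starting from a pair $\xi=(y,x)$ at time $s$, let $R_s(\cdot|\xi)$ and $\bar R_s(\cdot|\xi)$ be the laws of $Y_H$ in $M$ and $\bar M$. The second law does not depend on $x$. Let $G_s(\xi)$ be their total variation distance.

**Lemma A.3.** *Under (4), $\|G_s\|_{L^2(Q_s)}\le4D+2\sqrt F$ for every $s\le H$.*

**Proof.** We first discard the trajectories on which ground states become poorly covered. Put

$$W_s=Q_s,\qquad W_{t+1}=\min\{W_tK_t,\,4Q_{t+1}\}.$$

Taking the minimum does not move any entry away from $Q_{t+1}$. Hence

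$$h(W_{t+1},Q_{t+1})\le h(W_tK_t,Q_{t+1})\le h(W_t,Q_t)+e_t,$$

and by induction $h(W_tK_t,Q_{t+1})\le e$.

Write $w=\sqrt{W_tK_t}$, $u=\sqrt{Q_tK_t}$ and $v=\sqrt{Q_{t+1}}$. Since $W_t\le4Q_t$, we have $w\le2u$. Wherever $w>2v$, we have $w-2v\le2(u-v)$ and $w+2v\le4(w-v)$. So the mass discarded at this step is

$$\sum(w^2-4v^2)_+\le8\sum|u-v|\,|w-v|\le8e_te .$$

The total discarded mass is at most $8e^2\le16D^2$.

Next, define two processes started at $\xi$.

- *Process I* follows the true dynamics while alive. On arriving at a pair at time $t+1$, it survives with probability $W_{t+1}/(W_tK_t)$ evaluated at that pair, where $0/0=0$. After death, its abstract history continues according to $\bar M$.
- *Process II* is the same, except that while alive it draws $z'$ from $\bar T_t(\cdot|z,a)$. It then draws $x'$ from $T(\cdot|x,a)$ conditioned on $z'$, or from $b_{t+1}(\cdot|z')$ if that conditional law is undefined.

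In Process II, $Y_H$ has law $\bar R_s(\cdot|\xi)$. In Process I, the law of $Y_H$ is within $\lambda(\xi)$ of $R_s(\cdot|\xi)$ in total variation, where $\lambda(\xi)$ is the probability of death. Let $\psi(\xi)$ be the divergence $\mathrm{KL}(\text{I}\,\|\,\text{II})$. Pinsker's inequality gives

$$G_s\le\lambda+\sqrt{\psi/2}.$$

When $\xi\sim Q_s$, the surviving mass of Process I at time $t$ is $W_t$. Thus $\mathbb E_{Q_s}\lambda^2\le\mathbb E_{Q_s}\lambda\le16D^2$. The chain rule for KL, the bound $W_t\le4Q_t$, and (3)–(4) give

$$\mathbb E_{Q_s}\psi=\sum_{t=s}^{H-1}\sum_{y,x,a}W_t(y,x)\pi(a|y)\,\mathrm{KL}\big(T_\phi(\cdot|x,a)\,\|\,\bar T_t(\cdot|z,a)\big)\le8F .$$

The triangle inequality in $L^2(Q_s)$ finishes the proof. $\square$

**Proof of Theorem 1.** For the original policy, Lemma A.1, coverage, (1) and (3) give $d_t\le D$ for all $t\le H$. By (1) and Jensen's inequality, $\mathrm{Bel}(\pi)\le D$.

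Now pass to the policy of Lemma A.2. The laws of $Y_H$ in $M$ and $\bar M$ are $Q_0R_0$ and $Q_HR_H$, and $R_t=K_tR_{t+1}$. The measures $Q_tK_t$ and $Q_{t+1}$ have the same marginal on histories, so $(Q_tK_t-Q_{t+1})\bar R_{t+1}=0$. Telescoping gives

$$Q_0R_0-Q_HR_H=\sum_{t<H}(Q_tK_t-Q_{t+1})(R_{t+1}-\bar R_{t+1}).\tag{6}$$

Consequently,

$$\mathrm{Err}(\tilde\pi)\le\sum_{t<H}\sum_\xi|Q_tK_t-Q_{t+1}|(\xi)\,G_{t+1}(\xi).$$

Apply $|u^2-v^2|\le2v|u-v|+(u-v)^2$ with $u=\sqrt{Q_tK_t}$ and $v=\sqrt{Q_{t+1}}$. By Cauchy–Schwarz, the bound $G_{t+1}\le1$, and Lemma A.3,

$$\mathrm{Err}(\tilde\pi)\le\sum_{t<H}\Big(2e_t\|G_{t+1}\|_{L^2(Q_{t+1})}+e_t^2\Big)\le2e\,(4D+2\sqrt F)+e^2 .$$

Doubling and using (5),

$$\mathrm{Err}(\pi)\le8\sqrt2\,D\sqrt F+(16\sqrt2+4)D^2\le12D\sqrt F+27D^2 .$$

If we omit $\bar R_{t+1}$ from (6), we get instead $\mathrm{Err}(\tilde\pi)\le\sum_t\mathrm{TV}(Q_tK_t,Q_{t+1})\le e$. Hence also $\mathrm{Err}(\pi)\le2\sqrt2D\le3D$. $\square$

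**Proof of Corollary 1.1.** Use the original policy and the measure $\tilde P_t$ from Lemma A.1. The function $r-\bar r_t$ integrates to zero against $\tilde P_t(y,x)\pi(a|y)$, and its square integrates to at most $C\tau_t^2$. The inequality for $|u^2-v^2|$ above, with $u=\sqrt{P_t}$ and $v=\sqrt{\tilde P_t}$, gives

$$\big|\mathbb E^\pi[r(X_t,A_t)-\bar r_t(Z_t,A_t)]\big|\le2d_t\sqrt C\,\tau_t+d_t^2 .$$

Sum over $t$ and use $d_t\le D$. Finally, $\sum_t\bar r_t(Z_t,A_t)$ is a function of $Y_H$ with values in $[0,H]$. Its expectations in $M$ and $\bar M$ therefore differ by at most $H\,\mathrm{Err}(\pi)$. $\square$

### A.2 The Kinematic Bound

We construct a measure that lies below both trajectory laws, and show that it loses little mass.

**Proof of Theorem 2.** Pass to the policy of Lemma A.2. Put

$$\ell_t(x,a)=h^2\big(T(\cdot|x,a),m_t(\cdot|z,a)\big),\qquad k_t=\sum_{y,x,a}Q_t(y,x)\pi(a|y)\ell_t(x,a)\le2C\kappa_t .$$

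Let $T_t^\circ=\min\{T,4m_t\}$. Starting from $U_0=V_0=W_0=Q_0$, define

$$\begin{aligned}
U_{t+1}(y',x')&=W_t(y)\,\pi(a|y)\,m_t(x'|z,a),\\
V_{t+1}(y',x')&=\sum_xW_t(y,x)\,\pi(a|y)\,T^\circ_t(x'|x,a),\\
W_{t+1}(y',x')&=\min\{1,\ \bar P^\pi(y')/V_{t+1}(y')\}\ V_{t+1}(y',x').
\end{aligned}$$

The last expression is zero when $V_{t+1}(y')=0$. By induction,

$$W_t\le P_t,\qquad W_t(y)\le\bar P^\pi(y),\qquad W_t\le V_t\le4U_t\le4Q_t,$$

and $U_t(y,x)=U_t(y)b_t(x|z)$. The first two inequalities show that $\mathrm{Err}(\tilde\pi)\le1-\sum_yW_H(y)$. Mass is lost in two ways at each step.

*From $W_t$ to $V_{t+1}$.* The identity $\frac43(w-v)^2-(w^2-4v^2)=\frac13(w-4v)^2$ gives $\sum_{x'}(T-4m_t)_+\le\frac43\ell_t$. Since $W_t\le4Q_t$, this loss is at most $\frac{16}3k_t$.

*From $V_{t+1}$ to $W_{t+1}$.* Let $\Delta(z'|x,a)=T_\phi(z'|x,a)-\bar T_t(z'|z,a)$. Since $T_t^\circ\le T$ and $W_t(y)\le\bar P^\pi(y)$, the loss is

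$$\sum_{y'}\big(V_{t+1}(y')-\bar P^\pi(y')\big)_+\le\sum_{y,a}\pi(a|y)\sum_{z'}\Big(\sum_xW_t(y,x)\Delta(z'|x,a)\Big)_+ .$$

Replacing $W_t$ by $V_t$ does not decrease the right side, because $W_t(y,\cdot)$ is $V_t(y,\cdot)$ times a scalar in $[0,1]$. We may then subtract $U_t$ from $V_t$, because $\sum_xb_t(x|z)\Delta(z'|x,a)=0$. Moreover, $\Delta$ sums to zero over $z'$, and $\frac12\sum_{z'}|\Delta|\le\sqrt{\ell_t}$ by (1). So the loss is at most

$$\sum_{y,x,a}\pi(a|y)\,|V_t-U_t|(y,x)\sqrt{\ell_t(x,a)}\le3\,h(V_t,U_t)\sqrt{k_t}.$$

Here we used $\sqrt{V_t}+\sqrt{U_t}\le3\sqrt{Q_t}$ and Cauchy–Schwarz.

This bound is zero at $t=0$. For $t\ge1$, joint convexity and $h^2(T^\circ_{t-1},m_{t-1})\le\ell_{t-1}$ give

$$h^2(V_t,U_t)\le\sum_{y,x,a} W_{t-1}(y,x)\pi(a|y)\ell_{t-1}(x,a)\le4k_{t-1}.$$

The loss is thus at most $6\sqrt{k_{t-1}k_t}\le3(k_{t-1}+k_t)$.

Adding all losses gives $\mathrm{Err}(\tilde\pi)\le\frac{34}3\sum_tk_t$. Therefore $\mathrm{Err}(\pi)\le\frac{136}3C\sum_t\kappa_t\le46\,C\sum_t\kappa_t$. $\square$

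### A.3 The Exact Criterion

**Proof of Theorem 3.** Condition 1, applied to $\mu$ with $k=1$, gives condition 2. Under condition 2, equation (3) gives $q_t=m_t$ at every reachable pair $(z,a)$. Lemma A.1 then gives $d_t=0$ for every abstract policy, which is condition 3. Averaging condition 3 over the older part of the history gives condition 1.

*Finitely many timesteps.* In a Block MDP, let $p_t\in\mathbb R^n$ be the law of the latent state under $\mu$. Then $P^\mu(X_t=x)=\sum_sp_t(s)\sigma(x|s)$, and $p_{t+1}=\Omega p_t$ for a fixed matrix $\Omega$.

For each $z'$, form the matrix with entries $P^\mu(Z_t=z,A_t=a,X_{t+1}=x')$, with rows indexed by $(z,a)$ and columns by $x'\in\phi^{-1}(z')$. We have $\beta_t=0$ exactly when all these matrices have rank at most one, that is, when all their $2\times2$ minors vanish.

Each entry is a fixed linear function of $p_t$, so each minor is a fixed linear function of $p_tp_t^\top$. The matrices $p_tp_t^\top$ form an orbit of the linear map $S\mapsto\Omega S\Omega^\top$ on symmetric matrices, a space of dimension $\binom{n+1}2$. By Cayley–Hamilton, the first $\binom{n+1}2$ of them span the whole orbit. A minor that vanishes at those times therefore vanishes at all times.

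*Lower bound.* We use Wielandt's digraph, which is also extremal for the scrambling index (Akelbek and Kirkland, 2009). There is one action, the states are $0,\dots,n-1$, and the chain starts at $0$. State $n-2$ moves to $0$ or $n-1$ with equal probability. Every other state $i$ moves to $i+1$ modulo $n$. The abstraction merges only the states $0$ and $j=\lfloor n/2\rfloor$.

State $0$ is possible at time $t$ exactly when $t\in[k(n-1),kn]$ for some integer $k\ge0$. State $j$ is possible exactly when $t-j\in[k'(n-1),k'n]$ for some integer $k'\ge0$. Suppose both hold.

- If $k'\ge k$, then $k(n-1)+j\le t\le kn$. So $k\ge j$, and $t\ge jn\ge\binom n2$.
- If $k'<k$, then $k(n-1)\le t\le(k-1)n+j$. So $k\ge n-j$, and $t\ge(n-j)(n-1)\ge\binom n2$.

Thus $Z_t$ determines $X_t$ for $t<\binom n2$, and both conditions of Section 2.1 hold for $t<\binom n2-1$.

For all large $t$, both merged states are possible. Conditioning further on $Z_{t-1}=\phi(j-1)$ then forces $X_t=j$, which changes the belief. So $\phi$ is not Markov. $\square$

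### A.4 Lower Bounds

**Proof of Theorem 4.** In each construction, the state includes a visible time index, and the process stays fixed after time $H$. The symbol $\gtrsim$ hides absolute constants.

*Entering the gadget.* There is a single initial state. Action 1 enters a gadget, and action 0 leads to a separate visible state where nothing further happens. The behavior policy enters with probability $8/C$ and is uniform afterwards. Both target policies enter.

The defects vanish at time 0. At later times they equal $8/C$ times their values conditional on entering. It therefore suffices, conditional on entering, to have coverage at most 8 and defects at most

$$\alpha^\circ=C\alpha/8,\qquad\beta^\circ=C\beta/8,\qquad\kappa^\circ=C\kappa/8 .$$

*The bottleneck.* Each gadget has one distinguished visible symbol, the *bottleneck*. Inside the gadget, $\pi^i$ plays $i$ before the first visit to the bottleneck and 0 from that visit on. The time of the visit will have the same law under both policies. Let $\Psi$ be the part of $Y_H$ from that visit onward, including its time, or the empty sequence if there is no visit.

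Suppose an MDP on $Z$ has error at most $\eta$ for both policies. Its two laws for the visit time are then within $2\eta$ of each other. Given that time, it assigns the same law to $\Psi$ under both policies. So its two laws of $\Psi$ are within $2\eta$, and the two true laws are within $4\eta$. Hence

$$\mathrm{Err}^*\ge\tfrac14\,\mathrm{TV}\big(P^{\pi^0}(\Psi\in\cdot),P^{\pi^1}(\Psi\in\cdot)\big).\tag{7}$$

*Writing a hidden bit, for (a) and (b).* Let $L=\lfloor H/4\rfloor\ge4$ and $s=\min\{\sqrt{\beta^\circ/8},\,1/(8L)\}$. Then $Ls\gtrsim\min\{1,D\}$. Given $p_0\in(0,1/4]$, define

$$\sqrt{p_{j+1}}=\max\big\{\sqrt{p_j}-s,\ \sqrt{p_j/2}\big\},\qquad0\le j<2L .$$

At time 1, a hidden bit $w$ equals 1 with probability $p_0$. At times $2,\dots,2L+1$, the visible symbol is the previous action. On leaving time $j+2$, if the visible symbol is 0, the bit is set to 0 with probability $2(1-p_{j+1}/p_j)\in[0,1]$. The bit never changes otherwise. At time $2L+2$, the visible symbol is the bottleneck.

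Under $\mu$, the bit at time $j+2$ has mean $p_j$ and is independent of the visible symbol. Given that symbol, the next bit has mean $p_{j+1}\pm(p_j-p_{j+1})$. The backward defect is the mutual information between the symbol and the next bit. Since $\mathrm{KL}\le\chi^2$ and $p_j/2\le p_{j+1}\le1/4$, it is at most

$$\frac{(p_j-p_{j+1})^2}{p_{j+1}(1-p_{j+1})}\le\tfrac43(1+\sqrt2)^2\big(\sqrt{p_j}-\sqrt{p_{j+1}}\big)^2\le8s^2\le\beta^\circ .$$

The backward defect at time 1 is zero. Throughout this phase, the forward defect is zero and the coverage is at most 4. At the bottleneck, the bit has mean $p_0$ under $\pi^1$, mean $p_{2L}$ under $\mu$, and mean at most $p_{2L}$ under $\pi^0$.

Actions have no effect from time $2L+1$ on. Thus every action is either displayed in the next abstract state or ignored, and the Inverse Model condition holds exactly.

*(a)* Take $p_0=1/4$. Then $\sqrt{p_{2L}}=1/2-2Ls\ge1/4$, so

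$$\mathrm{Bel}(\pi^1)\ge p_0-p_{2L}\ge Ls .$$

At least $L$ transitions remain after the bottleneck. Let each one append to the visible state a fresh coin flip with mean $1/2+\varepsilon w$, where $\varepsilon=\frac12\min\{1,\sqrt{\alpha^\circ}\}$.

Earlier flips stay visible, so the backward defect is zero. The forward defect is at most $\mathrm{KL}(\mathrm{Ber}(1/2+\varepsilon)\|\mathrm{Ber}(1/2))\le4\varepsilon^2\le\alpha^\circ$. Under either target policy, the law of $w$ is at most 4 times its law under $\mu$, so the coverage is at most 8.

The total variation distance between $L$ fair flips and $L$ flips of mean $1/2+\varepsilon$ is of order $\min\{1,\varepsilon\sqrt L\}$. The two laws of $\Psi$ are mixtures of fair and biased sequences, with weights that differ by at least $Ls$. By (7),

$$\mathrm{Err}^*\gtrsim Ls\,\min\{1,\varepsilon\sqrt L\}\gtrsim\min\{1,D\}\min\{1,\sqrt F\}.$$

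*(b)* Take $p_0=(Ls)^2$. Then $\sqrt{p_j}$ falls by $s$ per step until it reaches $3s$ at $j=L-3$. After that, $p_j$ halves at each step. Hence $p_{2L}=9s^22^{-L-3}$.

After the bottleneck, show nothing until time $H$, and then show $w$. The coverage in this phase is at most 2. Its only nonzero backward or forward defect is the last forward defect, which is the binary entropy of $p_{2L}$. This is at most

$$2\sqrt{p_{2L}}\le2^{-L/2}\le\alpha^\circ,$$

where the last step uses the assumption on $C\alpha$. By (7),

$$\mathrm{Err}^*\ge(p_0-p_{2L})/4\ge(Ls)^2/8\gtrsim\min\{1,D^2\}.$$

*(c)* The gadget starts in a visible waiting state. At each step it leaves this state with probability $\varepsilon=\min\{1,\kappa^\circ/4\}$, and moves to a state that displays the action just taken. It next moves to the bottleneck, where that action is stored but hidden. It then moves to a final state that displays the stored action from then on.

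The coverage is at most 4. We have $T=m_t$ except on transitions into and out of the bottleneck. At any time, each of these two kinds of transition has probability at most $\varepsilon$. Since $h^2\le2$, the kinematic defect is at most $4\varepsilon\le\kappa^\circ$.

The stored action is displayed again by time $H$ with probability $1-(1-\varepsilon)^{H-3}\gtrsim\min\{1,CH\kappa\}$, and it identifies the policy. Now apply (7). $\square$

### A.5 The Training Objective

**Proof of Theorem 5.** Fix $t$. Let $\eta_t$ be the expected value of $h^2$ between the Bayes label distribution and the model's label distribution. By (1), $\eta_t\le\mathcal E_t$. We claim that

$$\kappa_t\le8\Lambda\eta_t.\tag{8}$$

Let $\omega(x,a,x')$ be the law of a real transition, and let $\nu(x,x')$ be the product of its two state marginals. Put $\hat\omega=\nu\,g_tf_t/(1-g_t)$. For each pair with $\nu>0$, define the vectors

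$$u=\Big(1,\big(\sqrt{\omega/\nu}\big)_{a\in A}\Big),\qquad v=\Big(1,\big(\sqrt{\hat\omega/\nu}\big)_{a\in A}\Big).$$

The pair occurs with probability $\nu\|u\|^2/2$. The two label distributions are the entrywise squares of $u/\|u\|$ and $v/\|v\|$. Also $\|v\|^2=1/(1-g_t)\le\Lambda$. In Lagrange's identity, keep only the terms involving the first coordinate. This gives

$$h^2\ge1-\frac{\langle u,v\rangle^2}{\|u\|^2\|v\|^2}\ge\frac{\sum_a(u_a-v_a)^2}{\Lambda\|u\|^2}.$$

Averaging over pairs yields $h^2(\omega,\hat\omega)\le2\Lambda\eta_t$.

Let $\bar\omega(x,a,x')=P^\mu(X_t=x,A_t=a)\,m_t(x'|z,a)$, so that $\kappa_t=h^2(\omega,\bar\omega)$. Both $\bar\omega$ and $\hat\omega$ equal a function of $(z,a,z')$ times $b_t(x|z)b_{t+1}(x'|z')$. Their Hellinger distance therefore equals that of their marginals on $(z,a,z')$. Since $\bar\omega$ and $\omega$ have the same such marginal, $h(\bar\omega,\hat\omega)\le h(\omega,\hat\omega)$. The triangle inequality gives $\kappa_t\le4h^2(\omega,\hat\omega)$, which proves (8). Theorem 2 now gives (a).

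For (b), we use the standard likelihood argument (see Zhang, 2006). For each $\theta$, consider the likelihood ratio of $\theta$ to the Bayes predictor on the whole sample. Its square root has expectation

$$\prod_{t<H}\big(1-\eta_t(\theta)/2\big)^N\le\exp\Big(-\frac N2\sum_{t<H}\eta_t(\theta)\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, this square root is at most $|\Theta|/\delta$ times the right side for every $\theta$. For the empirical minimizer, the ratio is at least 1. Hence $\sum_t\eta_t\le2\log(|\Theta|/\delta)/N$ for that model. Combining this with (8) and Theorem 2 proves (b). $\square$
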